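# Tournament Panels: A Worst-Case Quadratic Barrier for Aggregating Judges on Sparse Markov Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounder-aware aggregation (CARE) describes LLM judges by a sparse graphical model with latent quality and confounders. Its guarantee for discrete latents, however, needs three conditionally independent groups of judges. We determine how far this requirement can be relaxed to sparsity alone.

Suppose that the latents have at most $K$ joint states, that the score distributions are positive and Markov on a common unknown graph of maximum degree $d$, and that every judge affects the likelihood ratio of every two states. Then identifying the model up to relabeling takes $\Theta(Kd^2)$ judges in the worst case. The upper bound covers discrete and continuous scores. The lower bound uses binary judges arranged in round-robin tournaments, with interactions of order about $d/2$. It gives two indistinguishable models on $p$ judges with degree below $2\sqrt p$. Both have Bayes error near zero, yet every label-free aggregator has error at least nearly $1/4$ on one of them.

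The threshold becomes $\Theta(Ktd)$ for interactions of order $2\le t\le d+1$ with unrestricted score sets, and $\Theta(Kd^3)$ if adjacent judges can force each other to abstain. For large enough panels of binary judges with positive distributions, the moment order needed in the worst case is $\Theta(Kd)$.

## 1 Introduction

Panels of LLM judges are widely used to score model outputs without human labels. Their mistakes are correlated, because judges react to the same confounders and because some depend on each other directly. CARE (Zhao et al., 2026) captures both effects in one graphical model. Quality $Q$ and confounders $C$ are latent, and the graph among the judges is sparse and unknown.

That framework is stated for general distributions, but its guarantees are narrower. Its recovery theorem for discrete latents assumes Gaussian scores that split into three conditionally independent groups, and it assumes that the split has been found. A connected graph has no such split, however sparse it is.

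One might hope that sparsity is enough. A graph of maximum degree $d$ on $p$ judges contains at least $p/(d+1)$ pairwise non-adjacent judges. These are independent given the latent state and the other judges. Since $2K-1$ independent, informative judges identify $K$ states, about $2Kd$ judges would seem to suffice.

We show that ***this count is too small by a factor of order $d$***. The result has two components:

- **Tournament panels** make about $d^2/8$ sparsely connected judges act as a single binary judge.
- **An elimination argument** shows that this loss is the largest possible, up to a constant, even when the graph is unknown.

**Summary of Contributions.** All thresholds below are worst-case. They assume that every judge affects the likelihood ratio of every two states. Except in item 3, they also assume positive distributions.

1. We prove that $\Theta(Kd^2)$ judges are necessary and sufficient for identification. The ambiguous panels can force a constant error on every label-free aggregator.
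2. For interactions of order $t\ge2$ and unrestricted score sets, we obtain the threshold $\Theta(Ktd)$. We find its leading constant when $1\ll t\ll d$ and either the graph is known or $K$ is large.
3. When adjacent judges can force each other to abstain, we obtain the threshold $\Theta(Kd^3)$.
4. For binary judges, we show that moments of order $\Theta(Kd)$ are necessary and sufficient in large panels. In a specified parameter range, recovering the parameters takes $2^{\Theta(Kd)}$ items.

These results do not contradict CARE's theorems. They describe how far those theorems can be extended within CARE's general framework.

## 2 Background and Overview

**Latent states.** Let $J=(J_1,\dots,J_p)$ be the scores given to an item, and let $H=(Q,C)$ take at most $K$ values. A binary quality with one binary confounder gives $K=4$. We ask when the law of $J$ determines the joint law of $(H,J)$ up to relabeling of the states. Deciding which states count as high quality is a separate step, which CARE handles by symmetry breaking.

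**Markov graphs.** A missing edge means that two judges are independent given $H$ *and all other judges*. They may be strongly dependent given $H$ alone. For positive distributions, the Hammersley–Clifford theorem makes this property equivalent to factorization over cliques. We take the factorization as the definition.

## 3 Tournament Panels

### 3.1 Framework Setup

Each judge has a score set, which is finite or a real interval. Let $\pi_r=\Pr(H=r)$, and let $f_r$ be $\pi_r$ times the density of $J$ given $H=r$. Densities are assumed continuous in the real-valued scores.

**Definition 3.1.** A *$(K,d)$-panel* is such a list $f_1,\dots,f_k$, with $k\le K$, that satisfies:

- **(P1) Positivity.** Every $f_r$ is strictly positive.
- **(P2) Sparsity.** There is a graph $G$ on the judges, of maximum degree at most $d$, on which every $f_r$ is *Markov*. That is, $\log f_r$ is a sum of functions that each depend on one clique of $G$.
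- **(P3) Relevance.** For all $r\ne s$ and every judge $i$, the ratio $f_r/f_s$ depends on $x_i$.

The panel has *order $t$* if the cliques in (P2) can be taken to have at most $t$ judges.

For two states, (P3) says that the latent node is adjacent to every judge. Some such condition is needed, since otherwise one could enlarge any panel with judges who output noise.

**Goals and Assumptions.** Two panels form an *ambiguous pair* if $\sum_r f_r=\sum_s f'_s$ but the two lists are not permutations of each other. Let $N(K,d)$ be the largest number of judges in an ambiguous pair of $(K,d)$-panels. Every panel with more judges is identifiable.

The two panels may use different graphs. We write $N^\circ(K,d)$ when they must use the same graph, which models a known graph. A subscript $t$ restricts both panels to order $t$. Throughout, $K\ge2$.

### 3.2 The Construction

**Switches.** A *switch* on a graph is a function $Y$ that takes only the values $0$ and $1$, depends on every judge, and is a sum of functions on cliques. Fix a positive product law $\nu$ on finite score sets. Let $\nu_y$ be $\nu$ conditioned on $Y=y$, and put

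$$g_\theta=(1-\theta)\nu_0+\theta\nu_1,\qquad 0<\theta<1. \tag{1}$$

Every function of a binary quantity is affine in that quantity. Hence

$$\log g_\theta=\log\nu+a_\theta+b_\theta Y,\qquad b_\theta=\operatorname{logit}\theta-\operatorname{logit}\nu(Y=1). \tag{2}$$

By (2), $g_\theta$ is Markov on the graph and every judge is relevant to $\theta$. By (1), $g_\theta$ is affine in $\theta$, like the law of a single coin. A large switch on a sparse graph therefore contributes only as much as one binary judge.

**Tournaments.** Take $m\ge2$ candidate answers and one binary judge for each pair of candidates. Join two judges when their pairs share a candidate. This graph has $\binom m2$ judges and degree $2(m-2)$. Define

$$Y=\sum_{u=1}^{m-1}\mathbf 1\{u\text{ beats every other candidate}\}. \tag{3}$$

Each summand depends on one clique, and at most one summand is nonzero.

Two judges with disjoint pairs can never both be pivotal for $Y$, since each would need one of its candidates to beat both candidates of the other. So the graph has many non-adjacent judges, but they are never informative in the same configuration.

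### 3.3 The Elimination Argument

For the upper bound, we fix one state and assign a judge to every rival state in the two competing panels. Suppose these judges are non-adjacent and each separates its rival from the fixed state at one common configuration. Then a linear functional annihilates all the rivals and preserves the fixed state, which contradicts equality of the two mixtures.

The difficulty is to find the common configuration. We show that each chosen judge needs to reserve only one clique, which rules out at most $(d+1)^2$ later choices.

## 4 Theoretical Analysis

We treat (i) general positive panels, (ii) bounded interaction order, (iii) forced abstention, and (iv) moments and finite samples. All proofs are in Appendix B.

**Theorem 4.1 (Quadratic threshold).** Let $d\ge0$ and $m=\lfloor d/2\rfloor+2$. Then

$$\tfrac14(K-1)(d+1)^2\le (K-1)m(m-1)\le N^\circ(K,d)\le N(K,d)\le 2(K-1)(d+1)^2 .$$

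Moreover, $N^\circ(K,d)\le\frac12(K-1)(d+2)^2$. The lower bound uses binary judges and order $m-1$.

At $d=0$, the theorem gives the classical value $N=2K-2$. The ambiguity can also change the predicted labels substantially.

**Corollary 4.2 (Failure of label-free aggregation).** Let $0<\varepsilon<1/8$ and $p=m(m-1)$, so that $d<2\sqrt p$. There are two $(2,d)$-panels of $p$ binary judges, with uniform latent $Q\in\{0,1\}$, such that:

1. They have the same graph and the same law of $J$.
2. In both, every judge is positively correlated with $Q$ and the Bayes error is at most $\varepsilon$.
3. Every aggregator trained on any number of unlabeled items has expected error at least $1/4-2\varepsilon$ in one of them. This holds even if it may swap the two class names afterwards.

The tournament uses large cliques, and the next result shows that it has to.

**Theorem 4.3 (Interaction order).** For $d\ge2$ and $2\le t\le d+1$,

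$$\tfrac18(K-1)t(d+1)\le N_t^\circ(K,d)\le N_t(K,d)\le 2K(t+1)(d+1).$$

If $t\to\infty$ and $t/d\to0$, then, uniformly in $K$,

$$N_t^\circ(K,d)=(2+o(1))(K-1)td .$$

If also $K\to\infty$, then $N_t(K,d)=(2+o(1))Ktd$. The lower bounds use score sets with at most $d$ values.

We next weaken positivity. Let the score sets be finite, with a value $0$ meaning "abstain". Declare some edges of $G$ *exclusive*, and let $\Omega$ be the set of configurations in which at least one endpoint of every exclusive edge abstains. A *panel with exclusions* has $f_r=\mathbf 1_\Omega\tilde f_r$, where $\tilde f_r$ is positive and Markov on $G$. Relevance must be witnessed by two points of $\Omega$ that differ in one coordinate. Let $N^{\rm ex}(K,d)$ be the largest number of judges in an ambiguous pair of such panels.

**Theorem 4.4 (Cubic threshold).** For $d\ge0$,

$$\tfrac14(K-1)(d+1)^3\le N^{\rm ex}(K,d)\le4(K-1)(d+1)^3 .$$

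The lower bound uses binary judges and a common graph.

**Notation and setup for finite samples.** We return to positive panels, now with binary judges and exactly $K$ states. Put

$$\beta_{i,r}(x)=\Pr(J_i=1\mid H=r,\ J_{-i}=x_{-i}).$$

For positive $\alpha,\zeta,\pi_{\min}$, let $\mathcal P(\alpha,\zeta,\pi_{\min})$ consist of the $(K,d)$-panels such that, for all $i$ and $r\ne s$,

$$\alpha\le\beta_{i,r}\le1-\alpha,\qquad \|\beta_{i,r}-\beta_{i,s}\|_\infty\ge\zeta,\qquad \pi_r\ge\pi_{\min}.$$

We measure the distance between two panels by

$$\operatorname{err}=\min_\sigma\max_{i,r}\max\bigl\{|\pi_r-\pi'_{\sigma(r)}|,\ \|\beta_{i,r}-\beta'_{i,\sigma(r)}\|_\infty\bigr\},$$

where $\sigma$ ranges over permutations of the states.

**Theorem 4.5 (Stable recovery without views).** Let $p>(2K-2)(4d^2+1)$, and set

$$\ell=(2K-1)(2d+1),\qquad \kappa=\pi_{\min}\alpha^\ell(\zeta/2)^{2K-2}.$$

If two panels in $\mathcal P(\alpha,\zeta,\pi_{\min})$ agree within $\eta$ on the probability of every event $\{J_U=z\}$ with $|U|\le\ell$, then

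$$\operatorname{err}\le\frac{3p\,\eta}{\alpha\kappa^2}.$$

Consequently, an estimator that does not know the graph achieves $\operatorname{err}\le\varepsilon$ with probability at least $1-\delta$ from $n$ independent items whenever

$$n\ge\frac{18p^2}{\alpha^2\kappa^4\varepsilon^2}\log\frac{2(2p+1)^\ell}{\delta}.$$

**Theorem 4.6 (Moment and sample lower bounds).** Let $d\ge1$, let $p$ be a multiple of $d+1$, and let $\mathcal P=\mathcal P(\frac14,\frac1{16K},4^{1-K})$.

1. Two panels in $\mathcal P$ at distance at least $1/(16K)$ have the same marginal on every set of fewer than $(2K-1)(d+1)$ judges.
2. Achieving $\operatorname{err}\le1/(48K)$ with probability at least $2/3$ throughout $\mathcal P$ requires $n\ge\frac13(2^d/p)^{2K-1}$.

If also $(2K-2)(4d^2+1)<p\le2^{d/2}$, then $\log K=O(d)$ and $\log(1/\kappa)=O(Kd)$. In that range, the task in part 2 has sample complexity $2^{\Theta(Kd)}$. This statement concerns parameter recovery; we do not claim it for prediction.

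## 5 Related Work

**Dependent judges.** Besides CARE, recent work studies Ising interactions among judges (Balasubramanian et al., 2026), block-dependent latent classes (Lee and Gu, 2026), and partial identification under unrestricted dependence (Chen et al., 2026). Shin and Sala (2026) show that a Gaussian quality factor can be rotated into a nuisance factor. ***The obstruction in Corollary 4.2 arises with a single binary latent and a known sparse graph.***

**Mixtures of products.** The value $2K-1$ for conditionally independent observations goes back to binomial mixtures (Teicher, 1963). Tahmasebi et al. (2018) prove it for finite product measures, and Vandermeulen and Scott (2019) prove it for nonparametric grouped samples. Allman et al. (2009) obtain generic identifiability from Kruskal's theorem. The finite-difference identity in our lower bounds is the classical one from this literature.

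**Mixtures of graphical models.** The closest works are Anandkumar et al. (2012) and Gordon et al. (2023), from which we take the idea of conditioning on neighborhoods. The first requires score sets larger than $K$, rank conditions, and an isolated observed variable. The second treats a known Bayesian network of degree $\Delta$, under separation assumptions, using $(\Delta+1)^4(3K-3)$ variables.

Moralizing such a network gives degree at most $\Delta^2$ and order $\Delta+1$. Under (P1) and (P3), Theorem 4.3 therefore gives identifiability from $O(K\Delta^3)$ variables with the network unknown, although it does not provide an efficient algorithm.

Mazaheri et al. (2026) identify the Markov equivalence class for generic parameters from $O(\Delta^3\log K)$ variables. Stanghellini and Vantaggi (2013) study local identifiability with one binary latent on a given graph. ***We know of no earlier lower bound that is superlinear in the degree of the Markov graph.***

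**Boolean functions.** The switch (3) is a variant of the sink function of Chattopadhyay et al. (2019). The construction for Theorem 4.3 uses addressing, as in Nisan and Szegedy (1994). Lemma B.1 is related to the maximal-monomial arguments surveyed by Buhrman and de Wolf (2002), and Lemma B.2 is a form of Lagrange interpolation.

## 6 Conclusion

We have measured the worst-case cost of replacing CARE's three groups by a sparse graph when all judges are relevant. **(i)** Positive panels need $\Theta(Kd^2)$ judges. **(ii)** Interaction order $t$ changes this to $\Theta(Ktd)$ for unrestricted score sets, and forced abstention raises it to $\Theta(Kd^3)$. **(iii)** Large positive binary panels need moments of order $\Theta(Kd)$.

The leading constant in Theorem 4.1 remains open. For large $d$, our bounds differ by a factor of $2$ when the graph is known and $8$ when it is unknown. The examples use specially chosen parameters, so they do not show that typical LLM panels are ambiguous.

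---

Appendix A collects the notation. Appendix B proves three lemmas and then derives the theorems.

## A Glossary

| Symbol | Meaning |
|---|---|
| $p,K,d,t$ | Numbers of judges and states, degree bound, interaction order |
| $\Gamma=G\cup G'$ | Union of the graphs of two competing panels |
| $\Gamma[S]$ | The set $S$ together with all its neighbors in $\Gamma$ |
| $0$ | A fixed reference value in each score set |
| $E_ig(x)$ | The value of $g$ after setting $x_i$ to $0$ |
| $D_i=I-E_i$ | Difference operator in coordinate $i$ |

## B Proofs

### B.1 Three Lemmas

The operators $E_i$ are commuting projections, and $g$ depends on $x_i$ exactly when $D_ig\not\equiv0$. Every function decomposes as

$$g=\sum_{S\subseteq[p]}g_S,\qquad g_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,g .$$

We use three immediate properties:

- The component $g_S$ depends only on $x_S$, and $E_ig_S=0$ for $i\in S$.
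- We have $D_ig=\sum_{S\ni i}g_S$.
- If $g$ depends only on $x_T$, then $g_S=0$ unless $S\subseteq T$.

Put $w(S)=\sum_{i\in S}2^i$. For $g\not\equiv0$, its *leading set* is the unique set $S$ of largest weight with $g_S\not\equiv0$.

**Lemma B.1 (Common configuration).** If nonzero functions $g_1,\dots,g_M$ have pairwise disjoint leading sets, then they are all nonzero at some common point.

*Proof.* Let $S_a$ be the leading sets and $T$ their union. Expand $\prod_ag_a$ into products $\prod_a(g_a)_{T_a}$ of nonzero components. Unless $T_a=S_a$ for every $a$,

$$w\Bigl(\bigcup_aT_a\Bigr)\le\sum_aw(T_a)<\sum_aw(S_a)=w(T).$$

Such a term ignores some coordinate of $T$, so $\prod_{i\in T}D_i$ annihilates it. This operator fixes the remaining term $\prod_a(g_a)_{S_a}$. That term is a nonzero function, because its factors use disjoint coordinates. Hence $\prod_ag_a\not\equiv0$. ∎

**Lemma B.2 (Elimination).** Let $f,h_1,\dots,h_M$ be positive and Markov on $\Gamma$. Let $i_1,\dots,i_M$ be distinct and pairwise non-adjacent. Suppose that

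$$D_{i_a}\log(f/h_a)(x)\ne0\quad\text{for every }a .$$

For $A\subseteq[M]$, obtain $x^A$ from $x$ by setting $x_{i_a}=0$ for $a\in A$. If $cf+\sum_ac_ah_a$ vanishes at every $x^A$, then $c=0$.

*Proof.* For a positive Markov function $g$, put $\lambda_a(g)=g(x^{\{a\}})/g(x)$. No clique contains two of the chosen judges, so $g(x^A)=g(x)\prod_{a\in A}\lambda_a(g)$. Consider the linear functional

$$\Lambda(g)=\sum_{A\subseteq[M]}g(x^A)\prod_{a\notin A}\bigl(-\lambda_a(h_a)\bigr).$$

On positive Markov functions it equals $g(x)\prod_a\bigl(\lambda_a(g)-\lambda_a(h_a)\bigr)$. Thus $\Lambda(h_a)=0$ for every $a$. The hypothesis says that $\lambda_a(f)\ne\lambda_a(h_a)$ for every $a$, so $\Lambda(f)\ne0$. Applying $\Lambda$ to the relation gives $c=0$. ∎

**Lemma B.3 (Greedy selection).** Let $R_1,\dots,R_M\subseteq[p]$, with $M\le2K-1$. For some $0\le k'\le K$, suppose that the first $k'$ sets have nondecreasing sizes and pairwise disjoint complements, and that the other sets equal $[p]$.

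Judges are picked in turn, with the first pick given. Suppose each pick blocks at most $b_1$ judges at each later step $a\le k'$, and at most $b_2$ at each later step $a>k'$. If

$$p>\max\{Kb_1,\ (2K-2)b_2\},$$

then $R_a$ contains an unblocked judge at every step $a\ge2$.

*Proof.* For $2\le a\le k'$, the complement of $R_a$ is the smallest of $a$ disjoint sets. Hence $|R_a|\ge(a-1)p/a>(a-1)b_1$. For $a>k'$, at most $(2K-2)b_2<p$ judges are blocked. ∎

When $b_1=b_2=b$, the condition is simply $p>(2K-2)b$, since $K\ge2$.

### B.2 Upper Bounds in Theorems 4.1 and 4.3

Take two panels with $\sum_rf_r=\sum_sf'_s$ and graphs $G,G'$. Assume that $p$ exceeds the upper bound being proved.

**Step 1: Rival states.** Fix $r$, and suppose that $f_r$ is proportional to no $f'_s$. Call the functions $f'_s$ its *foreign* rivals, and the functions $f_s$ with $s\ne r$ its *domestic* rivals. For a rival $h$, let $R(h)$ be the set of judges on which $f_r/h$ depends.

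For a domestic rival, $R(h)=[p]$ by (P3). For a foreign rival, $R(h)$ is nonempty.

The foreign sets have pairwise disjoint complements. Indeed, if both $f_r/f'_s$ and $f_r/f'_{s'}$ ignored $x_i$, then so would $f'_s/f'_{s'}$, contradicting (P3).

List the rivals as $h_1,\dots,h_M$, starting with the foreign ones in nondecreasing order of $|R(h)|$. The sets $R_a=R(h_a)$ then have the form required by Lemma B.3.

**Step 2: Reserved cliques.** For $j\in R_a$, let $S_{a,j}$ be the leading set of $D_j\log(f_r/h_a)$. It contains $j$ and is a clique of $G$ or of $G'$. If $h_a$ is domestic, it is a clique of $G$. In panels of order $t$, it has at most $t$ elements.

Suppose an earlier step picked judge $i$ with leading set $S$. Say that this pick blocks $j\in R_a$ at step $a$ if $S_{a,j}$ meets $S$ or if $j$ is adjacent to $i$ in $\Gamma$. In either case $j\in\Gamma[S]$.

Write $s=|S|$. Each member of $S$ has $s-1$ neighbors inside $S$. If $\Gamma$ has maximum degree at most $\Delta$, then

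$$|\Gamma[S]|\le s(\Delta+2-s). \tag{4}$$

This gives the following bounds on the number of blocked judges.

| Setting | $b_1$ | $b_2$ |
|---|---|---|
| Unknown graph | $(d+1)^2$ | $(d+1)^2$ |
| Common graph | $(d+2)^2/4$ | $(d+2)^2/4$ |
| Common graph, order $t$ | $t(d+1)$ | $t(d+1)$ |
| Unknown graph, order $t$ | $t(2d+1)$ | $t(d+1)+d$ |

All entries but the last follow from (4), with $\Delta=2d$ or $\Delta=d$. For the last, a judge blocked at a domestic step lies in $G[S]$ or is a $G'$-neighbor of $i$.

The condition of Lemma B.3 therefore holds, in the four rows respectively, once $p$ exceeds

$$2(K-1)(d+1)^2,\qquad \tfrac12(K-1)(d+2)^2,\qquad 2(K-1)t(d+1),\qquad 2K(t+1)(d+1).$$

**Step 3: Elimination.** Start from any $i_1\in R_1$. Lemma B.3 gives distinct, pairwise non-adjacent judges $i_a\in R_a$ whose leading sets are disjoint. Lemma B.1 gives a point where all the functions $D_{i_a}\log(f_r/h_a)$ are nonzero. Lemma B.2 then contradicts $\sum_sf_s-\sum_sf'_s=0$, in which $f_r$ has coefficient $1$.

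**Step 4: Weights.** Thus every $f_r$ is proportional to some $f'_s$, and the converse holds by symmetry. By (P3), no two members of one panel are proportional. After relabeling, we have $f'_r=\gamma_rf_r$ and

$$\sum_r(1-\gamma_r)f_r=0 .$$

For each $r$, repeat Steps 2 and 3 with this relation and only the domestic rivals. This gives $\gamma_r=1$. ∎

### B.3 Lower Bounds in Theorems 4.1 and 4.3

Let $\theta_0,\dots,\theta_{2K-1}$ be a nonconstant arithmetic progression, and put $\omega_l=4^{1-K}\binom{2K-1}{l}$. The even-indexed weights sum to $1$, as do the odd-indexed weights. A finite difference of order $2K-1$ annihilates polynomials of lower degree, so

$$\sum_{l\text{ even}}\omega_lF(\theta_l)=\sum_{l\text{ odd}}\omega_lF(\theta_l)\qquad\text{whenever }\deg F\le2K-2. \tag{5}$$

**Lemma B.4 (From a switch to an ambiguous pair).** A switch on $v$ judges, with degree at most $d$ and order $t$, gives $N^\circ_t(K,d)\ge(2K-2)v$.

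*Proof.* Take $2K-2$ disjoint copies of its graph, and choose the $\theta_l$ in $(0,1)$. Form one panel from the functions $\omega_lg_{\theta_l}^{\otimes(2K-2)}$ with even $l$, and another from those with odd $l$.

By (2), both panels satisfy (P1)–(P3), and they have no state distribution in common. By (1), $g_\theta^{\otimes(2K-2)}(x)$ is a polynomial in $\theta$ of degree at most $2K-2$ for each $x$. So (5) shows that the mixtures agree. ∎

**Proof of the lower bound in Theorem 4.1.** It remains to check that (3) depends on every judge $\{u,v\}$ with $u<v$. Let $u$ beat every other candidate. If $v<m$, also let $v$ lose to $m$. Then $Y=1$.

Now reverse the verdict on $\{u,v\}$. Candidate $u$ loses to $v$, and every candidate outside $\{u,v\}$ still loses to $u$. Candidate $v$ either loses to $m$ or equals $m$, which (3) does not count. Thus $Y=0$.

The degree is $2(m-2)\le d$, so Lemma B.4 gives an ambiguous pair with $(K-1)m(m-1)$ judges. Finally, $m-1\ge(d+1)/2$. ∎

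**Proof of Corollary 4.2.** The difference $\mathbb E_\nu[Y\mid x_i=1]-\mathbb E_\nu[Y\mid x_i=0]$ is a polynomial in the other coordinate probabilities of $\nu$. It is a nonzero polynomial because $Y$ depends on $x_i$. Choose a positive $\nu$ for which all these differences are nonzero, and rename each judge's two values so that they are positive. Then $\nu_1(x_i=1)>\nu_0(x_i=1)$, so $g_\theta(x_i=1)$ is strictly increasing in $\theta$.

Use two tournaments that are independent given $Q$. Tournament $b$ has law $g_{(1+\rho_b)/2}$ when $Q=1$ and $g_{(1-\rho_b)/2}$ when $Q=0$. The first panel has $(\rho_1,\rho_2)=(1-2\varepsilon,2\varepsilon)$, and the second exchanges these values. Both satisfy (P1)–(P3), and every judge is positively correlated with $Q$.

In both panels, the switch values $Y_1,Y_2$ are uniform with correlation $\rho_1\rho_2\in(0,2\varepsilon)$. Given these values, $J$ has law $\nu_{Y_1}\otimes\nu_{Y_2}$. Hence the two laws of $J$ agree.

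The rule $Y_1$ has error $\varepsilon$ in the first panel, and $Y_2$ has error $\varepsilon$ in the second. Let a fixed classifier $\hat q$ have errors $e_1,e_2$ in the two panels. The triangle inequality gives

$$e_1+e_2\ge\Pr(\hat q\ne Y_1)+\Pr(\hat q\ne Y_2)-2\varepsilon\ge\frac{1-\rho_1\rho_2}{2}-2\varepsilon\ge\frac12-3\varepsilon .$$

Swapping the class names in panel $b$ replaces $Y_b$ by $1-Y_b$, which preserves this bound. The training data have the same law in both panels. Averaging over the training data and any internal randomness proves the claim. ∎

**Proof of the lower bounds in Theorem 4.3.** Take a family of $c$-element subsets of $[M]$, called blocks. Suppose that every pair of points lies in a block and every point lies in exactly $q$ blocks, where $1\le q\le t-1$.

Let $\lambda=\lfloor d/c\rfloor-q+1$, and suppose that $\lambda\ge1$. For each block $B$, introduce a judge $x_B$ with score set $B\times[\lambda]$. For each $(u,l)\in[M]\times[\lambda]$, introduce a binary judge $z_{u,l}$. Define

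$$Y=\sum_{u,l}z_{u,l}\prod_{B\ni u}\mathbf 1\{x_B=(u,l)\},$$

and join two judges when they occur in a common summand.

Any two summands demand different scores from some $x_B$, so $Y\in\{0,1\}$. Make one summand equal to $1$ and set all other $z$-judges to zero. Changing any judge in that summand then changes $Y$. Hence $Y$ is a switch, and its order is $q+1\le t$.

Each $z$-judge has degree $q\le d$. Each block judge has degree at most $c\lambda+c(q-1)\le d$ and has $c\lambda\le d$ possible scores. There are at least $M\lambda$ judges.

For the general bound, take $c=2$ and use all pairs as blocks. With $m=\lfloor d/2\rfloor+2\ge3$, choose $M=q+1=\min\{t,\lceil m/2\rceil\}$. Then $M\ge t/4$ and $\lambda=m-M\ge(d+1)/4$. Lemma B.4 gives $N_t^\circ\ge\frac18(K-1)t(d+1)$.

For the leading constant, we use Wilson's theorem (1975). It states that, for fixed $c\ge2$ and all sufficiently large $M\equiv1\pmod{c(c-1)}$, there is a family of $c$-subsets of $[M]$ containing each pair exactly once.

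Let $q$ be the largest multiple of $c$ below $t$, and take $M=(c-1)q+1$. Each point then lies in $q$ blocks. As $t\to\infty$ and $t/d\to0$,

$$M\lambda\ge(c-1)(t-c)(d/c-t)=\bigl(1-1/c-o(1)\bigr)td .$$

Since $c$ is arbitrary, Lemma B.4 gives $N_t^\circ\ge(2-o(1))(K-1)td$. Appendix B.2 supplies the matching upper bounds. ∎

### B.4 Proof of Theorem 4.4

**Lower bound.** Put $s=\lceil(d+1)/2\rceil$ and $e=d+1-s$. Take $se+1$ disjoint cliques, each with $s$ binary judges. Join every two cliques by one exclusive edge, distributing the endpoints so that each judge receives $e$ such edges. Every degree is $d$, and there are $s(se+1)\ge(d+1)^3/8$ judges.

Let $Y$ count those of the $se+1$ cliques whose members all score $1$. On $\Omega$, it takes only the values $0$ and $1$. It depends on every judge within $\Omega$: make that judge's clique the only one that votes, and then let the judge abstain.

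Take $\nu$ uniform on $\Omega$. Then (1) has the form $\mathbf 1_\Omega\exp(a_\theta+b_\theta Y)$, so the proof of Lemma B.4 applies. It gives an ambiguous pair with at least $\frac14(K-1)(d+1)^3$ judges.

**Upper bound.** Two panels with the same mixture have the same support $\Omega$. This set is closed under setting coordinates to $0$. A nonconstant function on $\Omega$ therefore has a nonzero difference $D_j$ there. Step 1 of Appendix B.2 applies with dependence and proportionality understood on $\Omega$.

For a rival $h_a$, put $\phi_a=\log(\tilde f_r/\tilde h_a)$. For $j\in R_a$, choose $z\in\Omega$ with $D_j\phi_a(z)\ne0$ whose set $S_{a,j}$ of nonzero coordinates is minimal. This set contains $j$. By minimality,

$$(\phi_a)_{S_{a,j}}(z)=\Bigl(\prod_{u\in S_{a,j}\setminus\{j\}}D_u\Bigr)D_j\phi_a(z)=D_j\phi_a(z)\ne0 .$$

Hence $S_{a,j}$ is a clique of $\Gamma$.

Let an earlier pick with set $S$ block $j$ if $S_{a,j}$ meets $\Gamma[S]$. Every blocked judge lies in $\Gamma[\Gamma[S]]$. By (4), there are at most $(2d+1)(d+1)^2\le2(d+1)^3$ of them. If $p>4(K-1)(d+1)^3$, Lemma B.3 gives picks $i_a$ whose sets are disjoint and have no edges between them.

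Let $x$ equal the chosen configuration on each of these sets, and $0$ elsewhere. Then $x$ and all the points $x^A$ lie in $\Omega$. The function $D_{i_a}\phi_a$ depends only on $\Gamma[\{i_a\}]$, where $x$ agrees with the configuration chosen for $i_a$. It is therefore nonzero at $x$.

Lemma B.2, applied to the positive functions $\tilde f_r$ and $\tilde h_a$, gives the same contradiction as before. The weights follow as in Step 4. ∎

### B.5 Proof of Theorem 4.5

Put $\tau=\eta/\kappa$. Since $\kappa\le\zeta/2$, the claimed bound exceeds $1$ if $\tau\ge\zeta/2$. So assume that $\tau<\zeta/2$.

**Step 1: Conditional probabilities.** Fix $r$. For a rival state $h$ in either panel, write $\beta_i^h$ for its conditional probabilities, and set

$$R(h)=\{i:\|\beta_{i,r}-\beta_i^h\|_\infty\ge\zeta/2\}.$$

Domestic rivals have $R(h)=[p]$. The foreign sets have disjoint complements by the triangle inequality. Order the $2K-1$ rivals as before, and let $\sigma(r)$ be the first foreign state.

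Choose $i_1$ arbitrarily. A ball of radius two in $\Gamma$ has at most $4d^2+1$ judges. Lemma B.3 therefore gives $i_a\in R(h_a)$ for $a\ge2$ such that all the closed neighborhoods $\Gamma[\{i_a\}]$ are disjoint.

Choose a configuration $z_a$ of the neighbors of $i_a$ that maximizes $|\beta_{i_a,r}-\beta_{i_a}^{h_a}|$. Let $Z$ be the event that all these configurations occur, and put

$$\Psi=\mathbf 1_Z\prod_a\bigl(J_{i_a}-\beta_{i_a}^{h_a}(z_a)\bigr).$$

In every state, the chosen judges are independent given the other judges. Thus $\Psi$ has mean zero under every rival, while

$$\mathbb E_r\Psi=\Pr\nolimits_r(Z)\prod_a\bigl(\beta_{i_a,r}(z_a)-\beta_{i_a}^{h_a}(z_a)\bigr),\qquad \Pr\nolimits_r(Z)\ge\alpha^\ell .$$

Since $J_i-\beta=(1-\beta)\mathbf 1\{J_i=1\}-\beta\mathbf 1\{J_i=0\}$, the function $\Psi$ is a linear combination of indicators of events $\{J_U=z\}$ with $|U|\le\ell$. The absolute values of the coefficients sum to $1$. Its means under the two mixtures therefore differ by at most $\eta$, which gives

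$$\kappa\,\|\beta_{i_1,r}-\beta'_{i_1,\sigma(r)}\|_\infty\le\eta .$$

This holds for every $i_1$. Since $2\tau<\zeta$, the map $\sigma$ is injective. Relabel so that it is the identity.

**Step 2: Weights.** Let $P_r,P'_r$ be the normalized state distributions. The logit function is $(2/\alpha)$-Lipschitz on $[\alpha,1-\alpha]$. Flipping one coordinate therefore changes $\log(P_r/P'_r)$ by at most $2\tau/\alpha$. Both distributions sum to $1$, so $|\log(P_r/P'_r)|\le2p\tau/\alpha$. Their total variation distance obeys the same bound.

Construct $\Psi$ again using only the domestic rivals. Then $\mathbb E_s\Psi=0$ for $s\ne r$, and $|\mathbb E_r\Psi|\ge\alpha^\ell\zeta^{K-1}\ge\kappa$. Comparing the two mixtures gives

$$\kappa|\pi_r-\pi'_r|\le\Bigl|\sum_s(\pi_s-\pi'_s)\mathbb E_s\Psi\Bigr|\le\eta+\max_s|\mathbb E_s\Psi-\mathbb E'_s\Psi|\le\eta+\frac{2p\tau}{\alpha}.$$

Together with Step 1, this proves $\operatorname{err}\le3p\eta/(\alpha\kappa^2)$.

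**Step 3: Sampling.** There are at most $(2p+1)^\ell$ events $\{J_U=z\}$ with $|U|\le\ell$. Put $L=\log(2(2p+1)^\ell/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta$, all their empirical frequencies are accurate within $\sqrt{L/(2n)}$.

Return any panel in the class that matches these frequencies to that accuracy. On this event, the true panel qualifies, and the returned panel agrees with it within $\eta=\sqrt{2L/n}$. The stability bound gives the stated sample size. ∎

### B.6 Proof of Theorem 4.6

Divide the judges into $B=p/(d+1)$ cliques. For a function $u:\{0,1\}^{d+1}\to[-1,1]$ with zero sum, put

$$g_\theta=2^{-(d+1)}(1+\theta u),\qquad \theta_l=\frac{l}{2(2K-1)}\in[0,\tfrac12].$$

Form two panels from the functions $\omega_lg_{\theta_l}^{\otimes B}$, using even and odd $l$ respectively. All weights are at least $4^{1-K}$, and distinct $\theta_l$ differ by at least $1/(4K)$.

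**Part 1.** Take $u(x)=(-1)^{\sum_ix_i}$. The conditional probabilities are $(1\pm\theta)/2$. Hence both panels belong to $\mathcal P$, and their distance is at least $1/(16K)$.

Every proper marginal of $g_\theta$ is uniform. A set of fewer than $(2K-1)(d+1)$ judges contains at most $2K-2$ of the cliques in full. Its marginal is therefore a polynomial in $\theta$ of degree at most $2K-2$, and (5) applies.

**Part 2.** Take $u=1$ on the all-ones vector, $u=-1$ on the all-zeros vector, and $u=0$ elsewhere. The conditional probability of scoring $1$ is $(1+\theta)/(2+\theta)$ if all neighbors score $1$, is $1/(2-\theta)$ if all score $0$, and is $1/2$ otherwise. The derivative of $1/(2-\theta)$ is at least $1/4$. So again both panels belong to $\mathcal P$, and their distance is at least $1/(16K)$.

By (5), the mixtures agree at every configuration with at most $2K-2$ unanimous cliques. In every state, the cliques are independently unanimous with probability $2^{-d}$. The total variation distance between the mixtures is therefore at most

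$$\binom{B}{2K-1}2^{-d(2K-1)}\le(p/2^d)^{2K-1}.$$

An estimator with the stated accuracy distinguishes the two panels with probability at least $2/3$ under each. This requires total variation distance at least $1/3$ between the two laws of the sample. Hence $n(p/2^d)^{2K-1}\ge1/3$. ∎
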